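# ScreenLDL: Query-Optimal Local Explanations of Every Order for Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A label distribution learning (LDL) model outputs a distribution over $r$ labels, and a local explanation of it should output a distribution as well. This paper determines how many black-box queries such an explanation requires. Suppose that the explanation may use interactions of order $d$ among $f$ features and must be a label distribution on every feature mask. For fixed order and kernel width, coming within a small fixed error of the best possible fidelity takes
$$\Theta\big(\min(r,f)^{\lfloor d/2\rfloor}+\log f\big)$$
queries. The upper bound assumes nothing about the black box, is polynomial in the inverse error, and is uniform in the kernel width. If nonnegativity is relaxed to a norm bound, the complexity becomes $\Theta(\min(r,f)^d+\log f)$. Without either constraint it is $\Theta(f^d)$. The central step is a screening theorem: $O(r+\log f)$ queries locate $O(r)$ features that carry a nearly optimal explanation. For additive explanations, a linear program attains the optimal rate $\Theta(\epsilon^{-2}\log f)$ for any number of labels.

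## 1. Introduction

In many prediction tasks, several labels describe an instance to different degrees. Label distribution learning (Geng, 2016) models this by predicting a probability vector over the labels. To understand one such prediction, we can follow LIME (Ribeiro et al., 2016): mask random subsets of the features, query the model, and fit a simple surrogate to the answers.

Jia et al. (2025) pointed out that fitting each label separately can produce negative description degrees. Their method, LIMEFLDL, fits all labels together under the distribution constraints. They wanted explanations that are valid, faithful and cheap to obtain. However, their convergence theorem asks for more than $4^fe^{2/\sigma^2}$ samples, where $\sigma$ is the kernel width, and the true cost of a valid explanation remained unknown.

Three difficulties stand in the way. (1) Errors add up over the labels. A scalar method must be run at accuracy $\epsilon/r$, which multiplies its cost by a power of $r$. (2) A good explanation may need about $r$ features, and a union bound over their possible locations costs $r\log f$ samples. (3) With interactions, each label has about $f^d$ coefficients, and the constraints tie all of them together on $2^f$ masks.

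We resolve these difficulties with an algorithm called ScreenLDL. (1) It charges each label an error proportional to that label's mass. (2) It finds the relevant features by a local inverse regression, whose correctness follows from Grothendieck's inequality. (3) It fits each label over a net whose size is governed by interactions of order only $\lfloor d/2\rfloor$.

The contributions are as follows.

- We determine the query complexity of valid explanation for every fixed order, up to factors independent of $f$ and $r$. We do the same for two relaxations, which isolates the effect of each constraint (Theorem 3.1).
- We prove a screening theorem for arbitrary black boxes in which the costs of labels and features add, giving $r+\log f$ (Theorem 3.2).
- For the additive surrogates of Jia et al. (2025), we also obtain the optimal dependence on the accuracy, in polynomial time (Theorem 3.3).

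## 2. Related Works

**Sample size of local explanations.** Garreau & von Luxburg (2020) analyzed the large-sample limit of LIME. Tan et al. (2023) absorbed the kernel into the sampling distribution, a device that we adopt. Polynomial surrogates express feature interactions (Tsai et al., 2023) and can be recovered quickly when the model has a sparse spectrum (Kang et al., 2025). Karakaya & Ercetin (2026) study information limits for recovering sparse explanations from masks. These works treat one output at a time.

**Learning low-degree functions.** Eskenazis & Ivanisvili (2022) learned bounded scalar polynomials of fixed degree from $O(\log f)$ samples. Eskenazis et al. (2023) proved that this order is optimal and related it to metric entropy. Later work improved the underlying Bohnenblust–Hille inequality (Ivanisvili, 2026) and treated quantum objects (Arunachalam et al., 2024) and uniform error (van Doornmalen et al., 2026). Applied label by label, the scalar theorem gives the product $\mathrm{poly}(r)\log f$. It also assumes that the black box is a polynomial, and it does not return a label distribution.

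**Sources of the techniques.** Our screening statistic is a local form of sliced inverse regression (Li, 1991). Obozinski et al. (2011) showed that multiple responses can make support recovery cheaper in linear models. Our covering lemma uses the principle that a polynomial with small contractions behaves like a fresh Gaussian variable (Nualart & Peccati, 2005). It also uses the splitting step of the associated regularity lemmas (Kane, 2012; De & Servedio, 2014; see also Jones, 2026). Nonnegative polynomials have been studied through their volume (Blekherman, 2006) and through duality with limited independence (O'Donnell & Zhao, 2018).

## 3. Proposed Interpretability Algorithm

### 3.1. Problem formation

Let $f,r\ge2$. A mask is a vector $x\in\{-1,1\}^f$, where $x_i=-1$ means that feature $i$ is removed. The black box is an arbitrary function $F$ from masks to the probability simplex $\Delta_r\subset\mathbb R^r$. One query returns the whole vector $F(x)$.

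LIMEFLDL gives a mask with $u$ removed features the weight $e^{-u/\sigma^2}$. After normalization, this is the product measure $\mu$ that removes each feature with probability
$$p=(1+e^{1/\sigma^2})^{-1}\in(0,1/2],$$
where $\sigma=\infty$ is allowed.

An *explanation of order $d\ge1$* is a tuple $G=(G_1,\dots,G_r)$ of multilinear polynomials of degree at most $d$ with $\sum_jG_j=1$. For $d=1$, its coefficients form a feature attribution matrix. We distinguish three nested classes.

- $G$ is **valid** if $G(x)\in\Delta_r$ for every mask $x$.
- $G$ is **bounded** if $\sum_j|G_j(x)|\le2$ for every mask $x$.
- The **free** class has no further constraint.

We measure fidelity by intersection similarity, one of the metrics of Jia et al. (2025), averaged over the neighborhood:
$$\mathrm{Fid}(G)=\mathbb E_\mu\sum_j\min(F_j,G_j)=1-\tfrac12\,\mathbb E_\mu\sum_j|F_j-G_j|. \tag{1}$$

For a class $\mathcal G$, the *query complexity* is the least $m$ for which some randomized, possibly adaptive algorithm does the following. For every $F$, it makes at most $m$ queries and returns $\hat G\in\mathcal G$ such that, with probability at least $2/3$,
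$$\mathrm{Fid}(\hat G)\ge\max_{G\in\mathcal G}\mathrm{Fid}(G)-\epsilon .$$

Throughout, $s=\min(r,f)$, $k=\lfloor d/2\rfloor$ and $\epsilon\in(0,1)$. The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

### 3.2. Main framework

The parameters $m_0,m_1,m_2,T,N,\lambda$ below are fixed in Appendix B.

**Rounding.** Query $m_0$ independent masks from $\mu$, and let $M_j$ be the largest observed value of $F_j$. Then $\sum_jM_j\le m_0$. With $h=\epsilon/r$, define
$$\tilde F_j=h\big\lfloor\min(F_j,M_j)/h\big\rfloor,\qquad \mathcal V=\mathrm{span}\{\mathbf 1[\tilde F_j>t]:j\in[r],\ t\in\mathbb R\}.$$
The space $\mathcal V$ has dimension at most $D=1+\lceil m_0r/\epsilon\rceil$. One query evaluates all of its members at the queried mask.

**Screening.** A *noisy copy* $y$ of $x$ is obtained by resampling each coordinate from $\mu$ independently with probability $\lambda$. Put $\xi_i=y_i-\mathbb E[y_i\mid x]$.

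One round draws $x\sim\mu$ and queries $m_1$ independent noisy copies $y^1,\dots,y^{m_1}$ of it. Let $\Xi_i\in\mathbb R^{m_1}$ list the resulting values of $\xi_i$. Let $\Pi$ be the orthogonal projection onto $\{(v(y^t))_t:v\in\mathcal V\}$. The round keeps the $N$ features with the largest Euclidean norms $|\Pi\Xi_i|$, or all features if $f\le N$.

**Fitting.** Given a feature set $J$, let $\mathcal G_J$ consist of the $G\in\mathcal G$ that depend only on $J$ and satisfy $\sum_j\|G_j\|_1\le3$. Norms of functions are taken under $\mu$. Let $\mathcal N$ be an $\epsilon$-net in $L_1$ of the polynomials $g$ on $J$ with degree at most $d$ and $\|g\|_1=1$. For the valid class, only nonnegative $g$ need to be covered.

For $G\in\mathcal G_J$, put $G_j^\circ=\|G_j\|_1\,g_j$, where $g_j\in\mathcal N$ is nearest to $G_j/\|G_j\|_1$. Put $G_j^\circ=0$ if $G_j=0$. Using fresh masks $x^1,\dots,x^{m_2}\sim\mu$, define
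$$\hat S(G)=\sum_j\Big[\frac1{m_2}\sum_t\min\big(\tilde F_j(x^t),G_j^\circ(x^t)_+\big)-\mathbb E_\mu (G_j^\circ)_-\Big]. \tag{2}$$
Here $u_+$ and $u_-$ are the positive and negative parts of $u$. The net is used only for scoring, so the returned explanation satisfies its constraints exactly.

---

**Algorithm 1** ScreenLDL

**Input:** black box $F$, class $\mathcal G$, accuracy $\epsilon$. **Output:** $\hat G\in\mathcal G$.

1. Construct $\tilde F$ and $\mathcal V$.
2. If $r\ge f$, or $\mathcal G$ is free, or $\mathcal G$ is valid with $d=1$, set $J=[f]$.
3. Otherwise, run $T$ independent screening rounds and let $J$ be the set of all kept features.
4. Return $\hat G\in\mathcal G_J$ whose score (2) is within $\epsilon$ of the supremum.

---

### 3.3. Query complexity analysis

All proofs are in Appendix B.

**Theorem 3.1 (Query complexity).** *Fix $d$ and $p$. There is $\epsilon_0(d,p)>0$ such that, for each fixed $\epsilon\le\epsilon_0$, the query complexities are as follows, uniformly over $f,r\ge2$.*

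| Class | Query complexity |
|---|---|
| Valid | $\Theta(s^{\lfloor d/2\rfloor}+\log f)$ |
| Bounded | $\Theta(s^{d}+\log f)$ |
| Free | $\Theta(f^{d})$ |

*The upper bounds use nonadaptive queries. In the first two rows they hold for all $\epsilon$ and all kernel widths, with leading factor $(C/\epsilon)^C$.*

Each row competes with the best member of its own class. A norm bound replaces the number of features by the number of labels, at an additive cost of $\log f$. Nonnegativity then halves the exponent. In particular, valid explanations with three-way interactions have the same order of cost as those with pairwise interactions.

The dependence on $r$ comes from the next theorem. Write $G^J=\mathbb E_\mu[G\mid x_J]$. This averaging preserves the order, validity and boundedness of $G$.

**Theorem 3.2 (Screening).** *Let $L=(C/(\epsilon p))^C$. The rounding and screening steps make at most $L(r+\log f)$ nonadaptive queries, take time polynomial in $L,r,f$, and return a set $J$ with $|J|\le Lr$. For every black box and every bounded explanation $G$ of order $d$,*
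$$\mathbb E\,\mathrm{Fid}(G^J)\ge\mathrm{Fid}(G)-3\epsilon .$$

The proof writes the fidelity lost outside $J$ as a pairing between a Jacobian of $G$ and a matrix of inner products in $\mathcal V$. Boundedness controls the action of this Jacobian on sign vectors. Grothendieck's inequality then controls the pairing, with no dependence on $r$ or $f$.

For $d=1$, write $G_j(x)=b_j+a_j\cdot x$. Validity is equivalent to
$$\|a_j\|_{\ell_1}\le b_j\ \ (j\in[r]),\qquad \sum_jb_j=1,\qquad\sum_ja_j=0. \tag{3}$$
Maximizing empirical fidelity subject to (3) is therefore a linear program of polynomial size.

**Theorem 3.3 (Additive explanations).** *For every $r$ and every distribution on masks, this linear program with $m$ independent samples has expected fidelity within $C\sqrt{\log f/m}$ of the best valid additive explanation. Conversely, under $\mu$, if $\epsilon\le p/5$ and $f\ge C_p\log(1/\epsilon)$, the query complexity of the valid additive class is at least $c_p\epsilon^{-2}\log f$. Here $C_p,c_p>0$ depend only on $p$.*

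### 3.4. Analysis of algorithm properties

The number of labels also determines how short an explanation can be.

**Property 3.4 (Explanation size).** Every black box has a valid explanation that is within $\epsilon$ of the best valid one and uses at most $(C/\epsilon)^Cr$ features. For some black boxes, every explanation using at most $s/6$ features loses at least $p/2$ in fidelity.

The next property explains why narrow kernels cause no increase in cost.

**Property 3.5 (Narrow kernels).** Every bounded explanation satisfies $\mathbb E_\mu\sum_j|G_j-G_j(\mathbf 1)|\le C\sqrt p$, where $\mathbf 1$ is the unmasked instance.

When $C\sqrt p\le\epsilon$ and the class is valid or bounded, we therefore replace steps 2 and 3 of Algorithm 1 by $J=\emptyset$.

## 4. Conclusions

We determined how the number of queries needed to explain an LDL model depends on its features, its labels and the interaction order. The distribution constraints were introduced to make explanations meaningful, and they also make near-optimal explanations cheaper to find. The sharp dependence on $\epsilon$ for $d\ge2$ remains open, as does the computational cost of the fitting step.

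## Impact Statement

This work is theoretical. Its guarantees are relative to the best surrogate of a given order, which may itself describe a model poorly. Attained fidelity should be reported alongside any explanation.

## A. More discussions

**Choice of fidelity.** If all description degrees are $O(1/r)$, any two label distributions have squared Euclidean distance $O(1/r)$. That loss becomes uninformative with many labels, whereas (1) keeps its scale.

**Limitations.** Our criterion is excess fidelity, while Jia et al. (2025) study convergence of least-squares coefficients. Our theorems do not bound the convergence of their estimator. The exponent in $(C/\epsilon)^C$ grows quickly with $d$. Step 4 of Algorithm 1 is an exhaustive search, and we do not claim that it runs in polynomial time.

## B. Proofs

### B.1. Standard tools

Polynomials are extended multilinearly to real arguments. Pointwise bounds on the discrete cube then hold on the solid cube. Put $\theta=\mathbb E_\mu x_i=1-2p$. The functions $\chi_S=\prod_{i\in S}(x_i-\theta)/\sqrt{4p(1-p)}$ form an orthonormal basis of $L_2(\mu)$.

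**(T1) Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). Let $\deg P\le d$ and $\kappa=(3/\sqrt p)^d$. Under $\mu$, we have $\|P\|_4\le\kappa\|P\|_2$ and $\|P\|_2\le\kappa\|P\|_1$. Under the uniform measure, $\|P\|_8\le C\|P\|_1$.

**(T2) Grothendieck's inequality** (Vershynin, 2018, Section 3.5). Let $\|\Gamma\|_{\infty\to1}$ be the maximum of $\sum\Gamma_{ji}u_ju'_i$ over sign vectors $u,u'$. For vectors in a real Hilbert space,
$$\Big|\sum\Gamma_{ji}\langle v_j,w_i\rangle\Big|\le2\|\Gamma\|_{\infty\to1}\max_j\|v_j\|\max_i\|w_i\|.$$

**(T3) Random matrices.** Let $\Xi$ be an $m\times N$ matrix with independent centered entries, each ranging in an interval of length 2. Then $\mathbb E\|\Xi\|_{\rm op}\le C(\sqrt m+\sqrt N)$ (Vershynin, 2018, Section 4.4). If $\Phi$ is convex and 1-Lipschitz in the Frobenius norm, then $\mathbb P(\Phi(\Xi)\ge\mathbb E\Phi(\Xi)+t)\le e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10).

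**(T4) Dual Sudakov inequality** (Ledoux & Talagrand, 1991, Section 3.3). For any norm $\|\cdot\|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\gamma\|)^2/t^2)$ norm balls of radius $t$, where $\gamma$ is a standard Gaussian vector.

**(T5) Markov's polynomial inequality.** A univariate polynomial $\varphi$ of degree at most $d$ satisfies $|\varphi'(0)|\le2d^2\max_{[0,1]}|\varphi|$.

### B.2. Proof of the screening theorem

Write $\widetilde{\mathrm{Fid}}(G)=\mathbb E_\mu\sum_j\min(\tilde F_j,G_j)$. Since $\tilde F\le F$, we always have $\widetilde{\mathrm{Fid}}\le\mathrm{Fid}$.

**Step 1: rounding.** Pointwise,
$$\min(F_j,G_j)-\min(\tilde F_j,G_j)\le h+|G_j|\,\mathbf 1[F_j>M_j].$$
By exchangeability, a fresh mask has $F_j>M_j$ with probability at most $1/(m_0+1)$. Take $m_0=\lceil9\kappa^2/\epsilon^2\rceil$. For each fixed $G$ with $\sum_j\|G_j\|_1\le3$, Cauchy–Schwarz and (T1) give
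$$\mathbb E\,\widetilde{\mathrm{Fid}}(G)\ge\mathrm{Fid}(G)-2\epsilon. \tag{4}$$

We now condition on the rounding step. It suffices to prove that, for bounded $G$,
$$\mathbb E\,\widetilde{\mathrm{Fid}}(G^J)\ge\widetilde{\mathrm{Fid}}(G)-\epsilon. \tag{5}$$

**Step 2: what one round detects.** Let $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ refer to the $L_2$ space of a noisy copy of $x$. In this space the $\xi_i$ are orthogonal and have norm at most 1. Let $w_i(x)$ be the norm of the projection of $\xi_i$ onto $\mathcal V$. For $\eta\in(0,1)$, set
$$\zeta=\eta^2/24,\qquad N=\lceil CD/\zeta\rceil,\qquad m_1=\lceil C(D+\log f)/\zeta\rceil .$$

*We claim that if $w_i(x)\ge\eta$, a round based at $x$ keeps $i$ with probability at least $1/2$.*

Choose $v\in\mathcal V$ with $\|v\|_x=1$ and $\langle v,\xi_i\rangle_x\ge\eta$. The variance of $v\xi_i$ is at most 4. By Chebyshev's inequality, its sample mean is at least $\eta/2$ with probability at least $5/6$. The sample mean of $v^2$ is at most 6 with probability at least $5/6$. Together these events give $|\Pi\Xi_i|^2\ge\zeta m_1$.

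It remains to show that, with probability at least $5/6$, fewer than $N$ features reach this threshold. For a set $I$ of $N$ features, let $\Xi_I$ be the matrix with columns $\Xi_l$, $l\in I$. Let $\Phi(\Xi_I)$ be the supremum of $\|\Pi'\Xi_I\|_{\rm Frob}$ over all orthogonal projections $\Pi'$ of rank at most $D$. This supremum accounts for the dependence of $\Pi$ on the sample. The function $\Phi$ is convex and 1-Lipschitz, and
$$\mathbb E\Phi\le C\sqrt D(\sqrt{m_1}+\sqrt N)\le\tfrac12\sqrt{\zeta Nm_1}$$
when the constants in $N$ and $m_1$ are large enough. If all features of $I$ reach the threshold, then $\Phi\ge\sqrt{\zeta Nm_1}$. By (T3), this happens for some $I$ with probability at most $f^Ne^{-\zeta Nm_1/32}\le1/6$. The claim follows.

Put $\alpha_i=\mu\{x:w_i(x)\ge\eta\}$. After $T$ rounds,
$$\mathbb P(i\notin J)\sqrt{\alpha_i}\le e^{-T\alpha_i/2}\sqrt{\alpha_i}\le T^{-1/2}. \tag{6}$$

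**Step 3: the loss as a bilinear form.** Fix $J$. Let $x\sim\mu$, let $y$ be a noisy copy, and put $\rho=1-\lambda$. Expanding in the basis $\chi_S$ gives $\mathbb E(P(x)-P(y))^2\le2d\lambda\|P\|_2^2$ whenever $\deg P\le d$. Also,
$$\sum_j\|G_j^J\|_2\le\sum_j\|G_j\|_2\le2\kappa .$$

Write both fidelities as expectations over $y$, and replace $G(y),G^J(y)$ by $G(x),G^J(x)$. Then apply the inequality $\min(a,t)-\min(a,t')\le\mathbf 1[a>t'](t-t')$. This yields
$$\widetilde{\mathrm{Fid}}(G)-\widetilde{\mathrm{Fid}}(G^J)\le4\kappa\sqrt{2d\lambda}+\mathbb E\sum_jv_j(y)\big(G_j(x)-G_j^J(x)\big), \tag{7}$$
where $v_j(y)=\mathbf 1[\tilde F_j(y)>G_j^J(x)]$. The function $v_j$ belongs to $\mathcal V$ and depends on $x$ only through $x_J$.

By multilinearity, $G^J(x)=G(x_J,\theta\mathbf 1)$. Hence $G_j-G_j^J=\sum_{i\notin J}(x_i-\theta)\Gamma_{ji}$, where
$$\Gamma_{ji}(x)=\int_0^1\partial_iG_j\big(x_J,\ \theta\mathbf 1+u(x_{J^c}-\theta\mathbf 1)\big)\,du .$$
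For $i\notin J$, neither $\Gamma_{ji}$ nor $v_j$ depends on $x_i$. The pair $(x_i,y_i)$ is exchangeable and independent of the other coordinates, and $\xi_i=(y_i-\theta)-\rho(x_i-\theta)$. Therefore
$$\mathbb E[x_i-\theta\mid y,x_{-i}]=\rho(y_i-\theta),\qquad\mathbb E[\xi_i\mid y,x_{-i}]=(1-\rho^2)(y_i-\theta).$$
So the last term of (7) equals
$$\frac{\rho}{1-\rho^2}\;\mathbb E_x\sum_j\sum_{i\notin J}\Gamma_{ji}(x)\,\langle v_j,\xi_i\rangle_x . \tag{8}$$

**Step 4: terms with $w_i(x)<\eta$.** For signs $u_j$, the polynomial $P=\sum_ju_jG_j$ is bounded by 2. Fix $z\in[-1,1]^f$ and a sign vector $u'$. Apply (T5) on the segments from $z$ to $u'$ and from $z$ to $-u'$, and subtract. This gives $|\nabla P(z)\cdot u'|\le4d^2$.

Thus $\Gamma(x)$ and all its submatrices have $\infty\to1$ norm at most $4d^2$. Since $v_j\in\mathcal V$, we may replace $\xi_i$ in (8) by its projection onto $\mathcal V$. Since $\|v_j\|_x\le1$, (T2) shows that these terms sum to at most $8d^2\eta$ for every $x$.

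**Step 5: terms with $w_i(x)\ge\eta$.** The polynomial $\Gamma_{ji}$ is obtained from $\partial_iG_j$ by dividing the coefficient of $\chi_S$ by $1+|S\setminus J|$. By Cauchy–Schwarz and (T1),
$$\mathbb E_x\,\Gamma_{ji}^2\,\mathbf 1[w_i\ge\eta]\le\kappa^2\|\partial_iG_j\|_2^2\sqrt{\alpha_i}.$$
Bessel's inequality gives $\sum_i\langle v_j,\xi_i\rangle_x^2\le1$. Moreover, $\sum_i\|\partial_iG_j\|_2^2\le(d/p)\|G_j\|_2^2$. For each $j$, apply Cauchy–Schwarz jointly over $i$, $x$ and $J$, and use (6). The expected sum of these terms is at most
$$\sum_j\kappa T^{-1/4}\sqrt{d/p}\,\|G_j\|_2\le2\kappa^2\sqrt{d/p}\;T^{-1/4}.$$

Altogether, the expected loss in (5) is at most
$$4\kappa\sqrt{2d\lambda}+\lambda^{-1}\big(8d^2\eta+2\kappa^2\sqrt{d/p}\;T^{-1/4}\big).$$
Choose $\lambda$ first, and then $\eta$ and $T$, so that this is at most $\epsilon$. We can take $1/\lambda,\,1/\eta,\,T\le(C/(\epsilon p))^C$. There are $m_0+Tm_1$ queries, $|J|\le TN$, and the computation is linear algebra on matrices of polynomial size. This proves (5) and Theorem 3.2. ∎

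### B.3. A net for one label

In this subsection, the measure is uniform on $\{-1,1\}^n$, $n\ge1$. Let $\mathcal K$ be the set of nonnegative polynomials of degree at most $d$ with mean 1. By (T1), $\|g\|_2\le C$ on $\mathcal K$.

**Lemma B.1.** *$\mathcal K$ is a union of at most $\exp\big((C/\epsilon)^C(n^k+\log(n+1))\big)$ sets of $L_2$ diameter at most $\epsilon$.*

For $d=1$, $\mathcal K$ is a translate of the unit ball of $\ell_1^n$. Maurey's argument applies: sampling $t$ vectors from $\{0,\pm e_i\}$ with the appropriate mean and averaging them gives $(2n+1)^t$ centers with covering radius $t^{-1/2}$. Assume from now on that $d\ge2$.

Let $\mathcal H_a$ be the space of homogeneous multilinear polynomials of degree $a$, and let $\mathcal B_a$ be its $L_2$ unit ball. Define
$$A\diamond B=\sum_{S\cap I=\emptyset}\hat A(S)\hat B(I)\,x^{S\cup I},\qquad Q(\partial)g=\sum_S\hat Q(S)\,\partial_Sg .$$
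The product $\diamond$ is commutative and associative. For degrees bounded in terms of $d$, we have $\|A\diamond B\|_2\le C\|A\|_2\|B\|_2$, because each monomial arises from at most $C$ pairs. Also, $\langle g,Q\diamond R\rangle=\langle Q(\partial)g,R\rangle$.

For $Q\in\mathcal H_q$ with $q\ge2$, put
$$\|Q\|_*=\max\{\langle Q,A\diamond B\rangle:1\le a<q,\ A\in\mathcal B_a,\ B\in\mathcal B_{q-a}\}.$$
Equivalently, $\|Q\|_*=\max_a\|\mathsf M_a\|_{\rm op}$, where $\mathsf M_a[U,S]=\hat Q(U\cup S)\mathbf 1[U\cap S=\emptyset]$ for $|U|=a$ and $|S|=q-a$.

**Lemma B.2.** *Let $2\le q\le d$, $Q\in\mathcal B_q$, $\|Q\|_*\le\delta\le1$, and $V=\nabla Q$. For $1\le j\le d$, we can write $V^{\otimes j}=W_j+E_j$ on the cube, where $W_j$ is homogeneous of degree $j(q-1)$, $\|W_j\|_2\le C$ and $\|E_j\|_2\le C\delta$. Tensors carry the Euclidean norm.*

*Proof.* Write $V=\sum_Sv_Sy^S$, and note that $\|V\|_2^2\le d$. Let $W=\sum_Iw_Iy^I$ be any tensor-valued polynomial of degree at most $d^2$. Then
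$$W\otimes V=\sum_{I,S}w_I\otimes v_S\;y^{I\triangle S}.$$
The terms with $I\cap S=\emptyset$ have total norm at most $C\|W\|_2$.

The terms with $|I\cap S|=a\ge1$ sum to $\sum c_{I',S'}\,y^{I'\cup S'}$, over disjoint $I',S'$. Here $c_{I',S'}=\sum_Uw_{U\cup I'}\otimes v_{U\cup S'}$, and $U$ ranges over the $a$-sets disjoint from $I'\cup S'$. The $i$-th slice of $c_{I',S'}$ vanishes if $i\in S'$, and otherwise equals
$$\sum_{U\cap I'=\emptyset}\mathsf M_a[U,S'\cup\{i\}]\,w_{U\cup I'}.$$
Consequently,
$$\sum_{S'}|c_{I',S'}|^2\le d\delta^2\sum_{U\cap I'=\emptyset}|w_{U\cup I'}|^2 .$$
Summing over $I'$ and $a$ shows that the overlapping terms have norm at most $C\delta\|W\|_2$.

Now start with $W_1=V$ and $E_1=0$. Let $W_{j+1}$ be the disjoint part of $W_j\otimes V$. The remainder is the overlapping part plus $E_j\otimes V$, and both have norm at most $C\delta$. ∎

**Lemma B.3.** *If $g\in\mathcal K$, $k<q\le d$, $Q\in\mathcal B_q$ and $\|Q\|_*\le\delta$ with $0<\delta\le1$, then $\|Q(\partial)g\|_2\le C\delta^{1/d}$.*

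*Proof.* Let $x,y$ be independent and uniform. Put $z=x/2+y/4$, $V=\nabla Q(y)$ and $\tau=\delta^{-1/d}$. Taylor's formula reads
$$g(z\pm\tau V)=\sum_{j=0}^d(\pm\tau)^jc_j,\qquad c_j=\langle\nabla^jg(z),V^{\otimes j}\rangle/j!\,.$$
The coordinates of $z$ are independent and centered, with variance less than 1. Hence $\mathbb E|\nabla^jg(z)|^2\le C$. Lemma B.2 gives $\|c_j\|_1\le C$, and (T1) for degree $d^2$ gives $\|c_j\|_2\le C$.

Let $\bar c_j(x)=\mathbb E_yc_j$. Orthogonality of the monomials in $y$ gives
$$\bar c_0=g(x/2),\qquad\bar c_1=q\,4^{1-q}\,(Q(\partial)g)(x/2).$$
For $j\ge2$, the degree of $\nabla^jg(z)$ in $y$ is at most $d-j<j(q-1)$, because $2q>d$. It is therefore orthogonal to $W_j$, and $\mathbb E|\bar c_j|\le C\delta$.

Let $\Omega$ be the event that $\max_i|V_i|>1/(4\tau)$. Each $\|V_i\|_2$ is the norm of a row of $\mathsf M_1$, so it is at most $\delta$. By (T1) and $\tau\le\delta^{-1/2}$,
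$$\mathbb P(\Omega)\le C\tau^8\sum_i\|V_i\|_2^8\le C\tau^8\delta^6\le C\delta^2 .$$
Outside $\Omega$, both points $z\pm\tau V$ lie in the solid cube, where $g\ge0$. Averaging over $y$ for both signs gives
$$\tau|\bar c_1|\le\bar c_0+\sum_{j\ge2}\tau^j|\bar c_j|+\sum_{j=0}^d\tau^j\,\mathbb E_y\big[|c_j|\mathbf 1_\Omega\big].$$
The right side has expectation at most $1+C\tau^d\delta\le C$. Thus $\|\bar c_1\|_1\le C/\tau$. Apply (T1), and undo the scaling $x\mapsto x/2$ at a cost of at most $2^d$. ∎

*Proof of Lemma B.1.* Let $\mathcal T$ consist of the constant 1 and all products $A_1\diamond\dots\diamond A_t$ with $A_u\in\mathcal B_{a_u}$, $1\le a_u\le k$ and $\sum a_u\le d$. Put $\|P\|_{\mathcal T}=\sup_{R\in\mathcal T}|\langle P,R\rangle|$. For $g,g'\in\mathcal K$ and $k\le q\le d$, define
$$\omega_q=\sup\{|\langle g-g',Q\diamond R\rangle|:Q\in\mathcal B_a,\ 0\le a\le q,\ R\in\mathcal T,\ a+\deg R\le d\}.$$
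Then $\omega_k=\|g-g'\|_{\mathcal T}$, every $\omega_q$ is at most $C$, and $\|g-g'\|_2\le\sqrt{d+1}\,\omega_d$.

Fix $q>k$, $Q\in\mathcal B_q$ and $\delta\in(0,1]$. Let $Q'$ be the $L_2$-nearest point to $Q$ in the convex set $\{P\in\mathcal H_q:\|P\|_*\le\delta\}$. This set contains 0, so $\|Q'\|_2\le1$ and $\|Q-Q'\|_2\le1$. Every $P$ in the set satisfies
$$\langle Q-Q',P\rangle\le\langle Q-Q',Q'\rangle\le1 .$$
By the bipolar theorem, $\delta(Q-Q')$ is a convex combination of products $A\diamond B$ from the definition of $\|\cdot\|_*$. In each product, the factor of smaller degree has degree at most $k$ and can be absorbed into $R$. The other factor has degree at most $q-1$. Applying Lemma B.3 to $Q'$, for both $g$ and $g'$, we obtain
$$\omega_q\le C\delta^{1/d}+\omega_{q-1}/\delta .$$
Optimizing over $\delta$ and using $\omega_q\le C$ gives $\omega_q\le C\omega_{q-1}^{1/(d+1)}$. Hence
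$$\|g-g'\|_2\le C\|g-g'\|_{\mathcal T}^{\beta},\qquad\beta=(d+1)^{-(d-k)}. \tag{9}$$

Let $\gamma$ be a polynomial of degree at most $d$ with independent standard Gaussian coefficients. For each of the at most $C$ degree patterns, $\langle\gamma,A_1\diamond\dots\diamond A_t\rangle$ is a multilinear form on at most $d$ spaces, each of dimension at most $n^k$. Its supremum is at most twice its maximum modulus over a product of $1/(2d)$-nets. That product has at most $e^{Cn^k}$ points, each giving a Gaussian variable of variance at most $C$. Thus $\mathbb E\|\gamma\|_{\mathcal T}\le Cn^{k/2}$.

By (T4), $\mathcal K$ splits into $\exp(Cn^k/t^2)$ sets of $\mathcal T$-diameter at most $t$. Take $t=(\epsilon/C)^{1/\beta}$ and apply (9). ∎

### B.4. Proof of the properties

**Property 3.5.** The function $U_j(p)=\mathbb E_\mu(G_j-G_j(\mathbf 1))^2$ is a polynomial in $p$ of degree at most $2d$, and $U_j(0)=0$. Interpolate it at 0 and at fixed distinct nodes $p_1,\dots,p_{2d}\in[1/4,1/2]$. This gives $U_j(p)\le Cp\sum_lU_j(p_l)$.

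At each node, (T1) and boundedness give $\sum_j\sqrt{U_j(p_l)}\le C$. Hence $\sum_j\sqrt{U_j(p)}\le C\sqrt p$. ∎

**Property 3.4.** The first statement follows from Property 3.5 when $C\sqrt p\le\epsilon$, and from Theorem 3.2 otherwise.

For the second, let $t=\min(\lfloor r/2\rfloor,f)\ge s/3$. For $j\le t$, give labels $2j-1$ and $2j$ the values $(1\pm x_j)/(2t)$, and give the other labels the value 0. This black box is itself a valid additive explanation. Each omitted feature $j\le t$ costs at least $p/t$ in (1), and at least $t/2$ of them are omitted. ∎

### B.5. Upper bounds in Theorem 3.1

**Size of the net.** Let $n=|J|$. For the bounded and free classes, a volume argument gives $\log|\mathcal N|\le(n+1)^d\log(3/\epsilon)$.

For the valid class, map a nonnegative $g$ with $\mathbb E_\mu g=1$ to the polynomial $z\mapsto g(\theta\mathbf 1+2pz)$. The argument stays in the solid cube, so the image lies in $\mathcal K$. The map sends $\chi_S$ to $(p/(1-p))^{|S|/2}z^S$, so its inverse increases $L_2$ distances by a factor of at most $p^{-d/2}$. Lemma B.1 gives
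$$\log|\mathcal N|\le(C/(\epsilon p))^C\big(n^k+\log(n+1)\big).$$

**Accuracy of the score.** Condition on $\tilde F$ and $J$. Fix $j$ and $g\in\mathcal N$. The functions $\min(\tilde F_j,bg_+)$ take values in $[0,M_j]$ and increase continuously with $b\in[0,\infty]$. Choose $m_2+1$ values of $b$, including both endpoints, so that consecutive means differ by at most $M_j/m_2$.

Hoeffding's maximal inequality and monotonicity bound the expected largest deviation of a sample mean, over all $b$ and $g$, by
$$M_j\Big(\sqrt{\log\big(2(m_2+1)|\mathcal N|\big)/(2m_2)}+1/m_2\Big).$$
Since $\sum_jM_j\le m_0$, these bounds sum to at most $\epsilon$ once $m_2\ge C(m_0/\epsilon)^4\log(2|\mathcal N|)$. We also have $\sum_j\|G_j-G_j^\circ\|_1\le3\epsilon$, and $\min(a,u)=\min(a,u_+)-u_-$ for $a\ge0$. Therefore
$$\mathbb E\sup_{G\in\mathcal G_J}|\hat S(G)-\widetilde{\mathrm{Fid}}(G)|\le4\epsilon. \tag{10}$$

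**Fidelity of the output.** Valid explanations have nonnegative fidelity. By (1), every explanation with nonnegative fidelity satisfies $\sum_j\|G_j\|_1\le3$. So each class has a maximizer $G^*$, and $(G^*)^J\in\mathcal G_J$.

By (4) and (5), $\mathbb E\,\widetilde{\mathrm{Fid}}((G^*)^J)\ge\mathrm{Fid}(G^*)-3\epsilon$. When $J=[f]$, (4) alone suffices. Together with (10), this gives
$$\mathbb E\,\mathrm{Fid}(\hat G)\ge\mathbb E\,\widetilde{\mathrm{Fid}}(\hat G)\ge\mathrm{Fid}(G^*)-12\epsilon .$$
The shortfall is nonnegative, so it is at most $36\epsilon$ with probability at least $2/3$. It remains to rescale $\epsilon$.

**Number of queries.** When screening is used, $r=s$ and $n\le Ls$. Its cost $L(s+\log f)$ is within the claimed bound, since the exponent of $s$ is then at least 1. When screening is skipped, $n=f$, and the bounds on $\mathcal N$ give the claimed counts directly. We choose $m_2$ from the deterministic upper bound on $n$, so all queries are nonadaptive.

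Finally, we remove $p$ from the bounds for the valid and bounded classes. If $C\sqrt p>\epsilon$, every factor $(C/(\epsilon p))^C$ is at most $(C/\epsilon)^C$ for a larger $C$. Otherwise, take $J=\emptyset$ and compare with the constant $G^*(\mathbf 1)$. It loses at most $\epsilon$ by Property 3.5. For constants, (4) holds with $\kappa$ replaced by 1, and $|\mathcal N|\le2$. The same argument then uses $(C/\epsilon)^C$ queries. ∎

### B.6. Lower bounds in Theorem 3.1

**The term $\log f$.** Consider the $f$ black boxes $\big(\frac{1+x_i}2,\frac{1-x_i}2,0,\dots,0\big)$. Each belongs to all three classes. Any two are at distance at least $p$ in the loss $\frac12\mathbb E_\mu\sum_j|\cdot|$. If $\epsilon<p/2$, an output is therefore successful for at most one of them.

A deterministic algorithm with $m$ queries has at most $2^m$ outputs on this family. Averaging over the random seed gives $2^m\ge2f/3$. This also covers the cases below in which there are fewer than $d$ variables or the exponent is zero, since the polynomial term is then bounded.

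**Gaussian polynomials.** Let $r'=\lfloor r/2\rfloor$, $1\le a\le\min(d,n)$, $n\le f$ and $\nu=\binom na$. For $j\le r'$, put
$$q_j=\nu^{-1/2}\sum_{S\subseteq[n],\,|S|=a}\gamma_{jS}\,\chi_S,$$
with independent standard Gaussian coefficients. The variance of $q_j(x)$ is at most $p^{-d}$ at every mask.

**Lemma B.4.** *Let $\varphi(z)=z$ or $\varphi(z)=z^2$. Suppose that an algorithm makes at most $\nu/2$ adaptive queries to $(q_j)_j$ and outputs functions $u_j$. With probability at least $0.9$,*
$$\frac1{r'}\sum_j\|\varphi(q_j)-u_j\|_1\ge c_0:=p^d/28800 .$$

*Proof.* Condition on the seed and the transcript. Each query reveals one linear functional of each coefficient vector. By induction on the queries, each vector remains Gaussian, and its covariance is a common orthogonal projection of rank at least $\nu/2$.

By orthonormality, the conditional variance of $q_j(x)$ has $\mu$-mean at least $1/2$. It is therefore at least $1/4$ on a set $X$ with $\mu(X)\ge p^d/4$.

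Put $\delta=1/3600$. For any $u$, the set $\{z:|\varphi(z)-u|\le\delta\}$ has length at most $2\sqrt{2\delta}$. For $x\in X$, the conditional density of $q_j(x)$ is less than 1. So $|\varphi(q_j(x))-u_j(x)|\le\delta$ has probability at most $1/20$. With probability at least $0.9$, the error thus exceeds $\delta$ on at least half of $[r']\times X$, by measure. ∎

Let $\Lambda\ge1$ be large in terms of $d$ and $p$. If $n=s$, then $2^n\le8^{r'}$. The chi-square moment generating function and a union bound give
$$\mathbb P\Big(\max_x\sum_jq_j(x)^2>\Lambda r'\Big)\le8^{r'}2^{r'/2}e^{-p^d\Lambda r'/4}\le0.05. \tag{11}$$

**Valid class.** Take $n=s$ and $a=k$. Set $F_j=q_j^2/(\Lambda r')$ for $j\le r'$, give the remaining mass to label $r$, and set the other labels to 0. Outside the event in (11), $F$ is a valid explanation of order $d$, so the optimal fidelity is 1.

Simulate an explanation algorithm by querying $(q_j)_j$, and stop arbitrarily if an answer leaves the simplex. If the algorithm uses at most $\nu/2$ queries, then with probability at least $0.85$ the black box is valid and the loss is at least $c_0/(2\Lambda)$. For $\epsilon<c_0/(2\Lambda)$, this contradicts success probability $2/3$. Hence more than $\frac12\binom sk=\Omega(s^k)$ queries are needed.

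**Bounded and free classes.** Take $a=d$, with $n=s$ for the bounded class and $n=f$ for the free class. Let $G$ give labels $2j-1$ and $2j$ the values $(1\pm q_j/\Lambda)/(2r')$, and any remaining label the value 0. Define $F$ in the same way, with $q_j$ clipped to $[-\Lambda,\Lambda]$.

Then $F$ takes values in the simplex. For $n=s$, $G$ is bounded outside the event in (11), since then $\sum_j|q_j|\le r'\sqrt\Lambda$.

The inequality $(|z|-\Lambda)_+\le z^2/(4\Lambda)$ gives $\mathbb E[1-\mathrm{Fid}(G)]\le1/(8\Lambda^2)$. So $1-\mathrm{Fid}(G)\le3/\Lambda^2$ with probability at least $0.95$. On these events, a successful output satisfies
$$\sum_j\|\hat G_j-G_j\|_1\le2\epsilon+12/\Lambda^2 .$$
With at most $\nu/2$ queries, Lemma B.4 makes the left side at least $c_0/(2\Lambda)$ with probability at least $0.9$. All these events and success occur together with positive probability. Choosing $\Lambda$ large and then $\epsilon$ small gives a contradiction. Hence $\Omega(n^d)$ queries are needed. ∎

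### B.7. Proof of Theorem 3.3

**Upper bound.** By symmetrization, the expected shortfall is at most twice the expectation of
$$\sup_G\frac1m\sum_t\varepsilon_t\sum_j\min\big(F_j(x^t),G_j(x^t)\big), \tag{12}$$
where the $\varepsilon_t$ are independent random signs. Fix the sample, and let $\phi_j$ be the sample mean of $F_j$. Then $\sum_j\phi_j=1$, and labels with $\phi_j=0$ contribute nothing. Define
$$Z_j(B)=\sup_{\|a\|_{\ell_1}\le b\le B}\frac1m\sum_t\varepsilon_t\min\big(F_j(x^t),b+a\cdot x^t\big),\qquad u=\sqrt{8\log(2f+2)/m}.$$
The contraction inequality and the maximal inequality for sign sums give $\mathbb EZ_j(B)\le Bu$.

Changing $\varepsilon_t$ changes $Z_j(B)$ by at most $2\min(F_j(x^t),2B)/m$. The squares of these bounds sum to at most $8B\phi_j/m$. By the bounded differences inequality, the fourth central moment of $Z_j(B)$ is at most $C(B\phi_j/m)^2$. Using $(z-c)_+\le z^4/c^3$ for $c>0$, we get
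$$\mathbb E\big(Z_j(B)-2Bu\big)_+\le\frac{C\phi_j^2}{m^2u^3B}\le\frac{Cu\phi_j^2}{B}.$$
The sum of these bounds over $B\in\{2^\ell\phi_j:\ell\ge0\}$ is at most $Cu\phi_j$.

Given $b_j$, the smallest such $B$ with $B\ge b_j$ is at most $\phi_j+2b_j$. So label $j$ contributes at most
$$2u(\phi_j+2b_j)+\sum_B\big(Z_j(B)-2Bu\big)_+$$
to (12). Since $\sum_jb_j=\sum_j\phi_j=1$, the expectation of (12) is at most $Cu$.

**Lower bound.** Put $\alpha=5\epsilon/p\le1$. Choose $i\in[f]$ uniformly, and then independent signs $Y(x)$ with mean $\alpha x_i$. Let $F(x)$ put all its mass on label 1 if $Y(x)=1$, and on label 2 otherwise.

For a valid additive $G$, write $G_1-G_2=\sum_{l=0}^fa_lx_l$ with $x_0=1$. Then $\sum_l|a_l|\le1$ and
$$\mathrm{Fid}(G)\le\tfrac12+\tfrac12\sum_la_l\,\mathbb E_\mu[Yx_l],$$
with equality if $G_1+G_2=1$.

The mean of $\mathbb E_\mu[Yx_l]$ is $\alpha$ for $l=i$, and it lies in $[0,\alpha(1-2p)]$ otherwise. We have $\sum_x\mu(x)^2\le(1-p)^f$. By Hoeffding's inequality and the assumption on $f$, all $f+1$ correlations are within $p\alpha/4$ of their means with probability at least $0.95$.

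On this event, any output with $a_i\le1/2$ falls short of the optimum by at least $p\alpha/4>\epsilon$. A correct algorithm therefore identifies $i$ with probability at least $0.6$.

Each new answer has Kullback–Leibler divergence at most $\alpha^2$ from a fair sign. So a transcript of $m$ queries carries at most $m\alpha^2$ nats of information about $i$. Fano's inequality gives $m\alpha^2+\log2\ge0.6\log f$, which proves the bound. ∎
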